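# Testing Unateness in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean function is *unate* if it is either non-decreasing or non-increasing in each of its $n$ variables. We study testers for unateness that make their queries in $k$ rounds and may err on both sides. For every sufficiently small constant distance parameter, the query complexity is $\tilde\Theta(n^{3/4})$ for one round (the non-adaptive case) and $\tilde\Theta(n^{7/10})$ for two rounds. The non-adaptive complexity was previously known only to lie between $\tilde\Omega(n^{2/3})$ and $\tilde O(n)$.

More generally, for $k\le\log_2 n$ we prove an upper bound with exponent $\frac23+\Theta(1/k)$ and a lower bound with exponent $\frac23+\Theta(2^{-k})$, up to polylogarithmic factors. These bounds do not match for $k\geq3$. They do imply that no constant number of rounds attains the adaptive complexity $\tilde\Theta(n^{2/3})$, and that this single property has infinitely many polynomially separated levels of adaptivity.

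## 1 Introduction

This paper asks how much adaptivity is needed to test whether a Boolean function is unate. A function $f:\{\pm1\}^n\to\{\pm1\}$ is *unate* if negating some of its variables makes it monotone. A tester receives a distance parameter $\epsilon$ and oracle access to $f$. With probability at least $2/3$, it must accept if $f$ is unate and reject if $f$ is *$\epsilon$-far* from unate, meaning that $f$ differs from every unate function on more than an $\epsilon$ fraction of the domain.

A *$k$-round* tester submits its queries in $k$ batches, each of which may depend on the answers to the earlier ones. We determine the exponent of the query complexity for $k=1$ and $k=2$, and bound it from both sides for larger $k$.

### 1.1 Perspective

Unateness testing was introduced together with monotonicity testing by Goldreich, Goldwasser, Lehman and Ron [GGLR98]. Their tester samples edges of the hypercube and uses a birthday argument to find two parallel edges along which $f$ changes in opposite directions. It is non-adaptive and makes $O(n^{3.5}/\epsilon)$ queries, a bound improved to $O(n^{1.5}/\epsilon)$ in [GGLRS00]. Testers with $\tilde O(n/\epsilon)$ queries followed, first adaptive [KS16] and then non-adaptive [CS16, BCPRS20].

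For constant $\epsilon$, Chen, Waingarten and Xie [CWX17a] proved that every tester needs $\tilde\Omega(n^{2/3})$ queries, and that non-adaptive testers with *one-sided* error need $\tilde\Omega(n)$. They then gave an adaptive tester with $\tilde O(n^{3/4}/\epsilon^2)$ queries [CWX17b], and Chen and Waingarten [CW19] reached $\tilde O(n^{2/3}/\epsilon^2)$. These results leave open whether a non-adaptive tester can be sublinear in $n$. They also leave open whether adaptivity helps at all once two-sided error is allowed.

### 1.2 Testing without witnesses

Let
$$\alpha(k)=\frac{4k-1}{6k-2}=\frac23+\frac1{18k-6},$$
so that $\alpha(1)=3/4$, $\alpha(2)=7/10$ and $\alpha(3)=11/16$. The notation $\tilde O$ hides a fixed power of $\log(n/\epsilon)$, independent of $k$.

**Theorem 1 (upper bound):** *For every $1\le k\le\log_2n$ and $\epsilon\in(0,1)$, unateness has a $k$-round tester with two-sided error that makes $\tilde O(n^{\alpha(k)}/\epsilon^2)$ queries.*

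The tester does not need to see a violation of unateness. It samples random points of a subcube and estimates the correlation of $f$ with all the free variables at once. A nonzero correlation proves that the subcube contains an edge of the corresponding direction, even though no such edge has been queried.

The exponent can be explained heuristically. Suppose that each variable has a $1/n$ fraction of its edges going in each direction. Confine the free variables to a random pool of size $N$. If $f$ is stable under changes in the pool, then a subcube reveals a direction with probability about $N/n$, and a collision occurs after $Q\approx n/\sqrt N$ subcubes. At first, stability is guaranteed only for $N\approx\sqrt n$. A round spent removing influential variables from the pool gains a factor of about $Q/N$. Solving $N=\sqrt n\,(Q/N)^{k-1}$ gives $Q=n^{\alpha(k)}$.

### 1.3 A hierarchy of rounds

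**Theorem 2 (lower bound):** *There is a constant $\epsilon_0>0$ such that, for all sufficiently large $n$ and all $1\le k\le\log_2n$, every $k$-round tester for unateness with distance parameter $\epsilon_0$ makes $\Omega\big(n^{\alpha(2^{k-1})}/\log^8n\big)$ queries. This holds for two-sided error.*

Since $2^{k-1}=k$ for $k=1,2$, and $\alpha$ is strictly decreasing, we obtain the following.

**Corollary 3:** *Fix a constant $0<\epsilon\le\epsilon_0$, and allow two-sided error.*

1. *The query complexity of unateness is $\tilde\Theta(n^{3/4})$ for one round and $\tilde\Theta(n^{7/10})$ for two rounds.*
2. *For every fixed $k$, the complexity for $2^{k-1}+1$ rounds is polynomially smaller than the complexity for $k$ rounds.*
3. *To achieve $\tilde O(n^{2/3})$ queries, $\Omega(\log\log n)$ rounds are necessary and $O(\log n)$ rounds suffice.*

### 1.4 Open Problems

THREE OR MORE ROUNDS. We do not determine the exponent for $k\ge3$. For $k=3$ it lies between $15/22$ and $11/16$. In particular, we do not know whether it approaches $2/3$ exponentially fast in $k$.

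THE DEPENDENCE ON $\epsilon$. Theorem 2 is proved for constant $\epsilon$, and we do not claim that the factor $1/\epsilon^2$ in Theorem 1 is optimal.

### Related Work

Canonne and Gur [CG18] proved an adaptivity hierarchy theorem for property testing. Their separations are between consecutive numbers of rounds, using properties that depend on that number. Here the property is fixed, but beyond three rounds the levels that we separate are not consecutive.

The closest earlier testers are those of [CWX17b, CW19], which, like ours, rest on the isoperimetric inequality and the persistence argument of Khot, Minzer and Safra [KMS18]. Looking for a collision inside a random pool is the strategy of [CWX17b]. Cleaning the pool, and treating influential variables separately, are ideas of [CW19]. We add the use of correlations in place of witnesses, and a cleaning step that takes a single round. Its analysis uses the first-level Fourier weight of random restrictions, as in Bourgain's work [Bou02].

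Our hard functions are variants of Talagrand's random DNF [Tal96], which underlies the lower bounds of [BB16, CWX17a]. The hidden orientations, and the variables whose sign changes from term to term, follow [CWX17a]. The new feature is a hidden partition of the variables into classes of decreasing influence, which the tester can learn only one class per round.

### Organization

Section 2 fixes notation. Theorem 1 is proved in Section 3, and Theorem 2 in Section 4.

## 2 Preliminaries

Throughout, $L=\lceil\log_2n\rceil$, $k\le L$, and $n$ exceeds a suitable absolute constant. A *$p$-random subset* of a set contains each element independently with probability $p$. We use the identity
$$q^3\,(\sqrt n/q)^{1/k}=n^2\qquad\text{for }q=n^{\alpha(k)},\tag{1}$$
which holds for every positive integer $k$.

An *$i$-edge* is a pair of points that differ exactly in coordinate $i$. It has *sign* $b\in\{\pm1\}$ if $f(x)=bx_i$ at both endpoints. Thus $f$ is unate if and only if no coordinate has edges of both signs. The *measure* of a set of $i$-edges is its size divided by $2^{n-1}$.

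The *total influence* $I(f)$ is the sum over $i$ of the measure of the $i$-edges on which $f$ is not constant. Recall (see [OD14]) that $\sum_B\hat f(B)^2=1$, that $I(f)=\sum_B|B|\hat f(B)^2$, and that $I(f)\le\sqrt n$ for unate $f$.

For $A\subseteq[n]$, let $\mathrm{ns}_{\delta,A}(x)$ be the probability that $f(y)\ne f(x)$, where $y$ is obtained from $x$ by re-randomizing a $\delta$-random subset of $A$. Then
$$\mathbb E_x\,\mathrm{ns}_{\delta,A}(x)=\tfrac12\sum_B\hat f(B)^2\big(1-(1-\delta)^{|B\cap A|}\big)\le\sum_B\hat f(B)^2\min(1,\delta|B\cap A|).\tag{2}$$
In particular, this average is at most $\delta I(f)$.

We use the inequality of [KMS18] in the form given in [PRW22, Theorem 2.9].

**Theorem 4 (directed isoperimetry):** *Let $f$ be $\epsilon$-far from monotone. Assign each edge of sign $-1$ to one of its endpoints in any way, and let $d(x)$ be the number of edges assigned to $x$. Then $\mathbb E_x\sqrt{d(x)}=\Omega(\epsilon)$.*

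## 3 Proof of the Upper Bound

We may assume $\epsilon\ge1/n$, since otherwise the non-adaptive $O((n/\epsilon)\log(n/\epsilon))$-query tester of [BCPRS20] suffices.

For $i\in S\subseteq[n]$, let $c_i(x,S)=\mathbb E[f(y)y_i]$, where $y$ is uniform among the points that agree with $x$ outside $S$. If $b\,c_i(x,S)>0$, then $f$ has an $i$-edge of sign $b$.

A *$\gamma$-probe* at $(x,S)$ queries $\lceil100L/\gamma^2\rceil$ independent such points $y$ and estimates every $c_i(x,S)$. When an estimate has absolute value at least $\gamma/2$, its sign becomes a *label* of $i$. By Hoeffding's inequality, each estimate has error less than $\gamma/2$ except with probability $n^{-10}$.

The probe *exposes* $(i,b)$ if $i\in S$ and $b\,c_i(x,S)\ge\gamma$. It is *sharp* if $\gamma=3/4$. Since $\sum_{i\in S}c_i(x,S)^2\le1$, a sharp probe exposes at most one pair. A probe *drawn from $(W,p)$* uses a uniform $x$ and a $p$-random $S\subseteq W$.

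Set
$$q=n^{\alpha(k)},\qquad J=q^2/n,\qquad Q=\lceil qL^{20}/\epsilon^2\rceil,\qquad\mathcal D=\{1,\tfrac12,\dots,2^{-2L}\}.$$
Note that $n^{1/3}\le J\le\sqrt n\le q$. Let $K$ be the power of two in $[100L,200L)$, and let $\lambda_0$ be the least element of $\mathcal D$ that is at least $L/\sqrt n$.

**Algorithm 1:**

1. In round 1, estimate $I(f)$ from $O(\sqrt n)$ random edges. Reject if the estimate exceeds $2\sqrt n$.
2. For each $\lambda\in\mathcal D$, choose a $\lambda$-random *pool* $U^\lambda\subseteq[n]$, set $U^\lambda_1=U^\lambda$, and do the following.
   - (a) In round 1, for each $p\in\mathcal D$, make $Q$ sharp probes drawn from $(U^\lambda,p)$.
   - (b) In round $j=1,\dots,k-1$, for each $p\in\mathcal D$ and each power of two $\gamma\in[Q^{-1/2},1]$, make $\lceil Q\gamma^2\rceil$ $\gamma$-probes drawn from $(U^\lambda_j,p)$. Let $U^\lambda_{j+1}$ consist of the elements of $U^\lambda_j$ that these probes did not label.
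   - (c) In round $k$, make $Q$ sharp probes drawn from $(U^\lambda_k,1/K)$.
3. If $k\ge2$, run the following trial $Q$ times for each $p\in\mathcal D$ with $p\le1/2$.
   - In round 1, query a uniform $x$ and a point $y$ obtained from it by re-randomizing a $2p$-random subset of $U^{\lambda_0}$.
   - If $f(x)\ne f(y)$ or $p=1/2$, then in round 2 make $1/p$ sharp probes at $x$, with independent $p$-random sets $S\subseteq U^{\lambda_0}$.

   If the trials call for more than $QL^3$ probes in total, make none of these probes.
4. Reject if some coordinate has received both labels. Otherwise accept.

The analysis rests on four lemmas, in all of which we assume $I(f)\le3\sqrt n$.

**Lemma 5 (cleaning a pool):** *For each $\lambda\in\mathcal D$ there is a set $A^\lambda\subseteq[n]$, not depending on the coins of the algorithm, such that $\mathbb E_x\,\mathrm{ns}_{\lambda/K,A^\lambda}(x)=O(L^2\lambda J)$, and $U^\lambda_k\subseteq A^\lambda$ with probability $1-o(1)$.*

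**Lemma 6 (exposing stable edges):** *Let $p\le1/K$ and $A\subseteq[n]$. Let $F$ be a set of $i$-edges of sign $b$ and measure $\phi$, all of whose endpoints satisfy $\mathrm{ns}_{\lambda p,A}(x)\le1/64$. With probability at least $1-n^{-10}$, a $\lambda$-random set $U$ has the following property. For every $W\subseteq U\cap A$ containing $i$, a sharp probe drawn from $(W,p)$ exposes $(i,b)$ with probability at least $p\phi/8$.*

**Lemma 7 (exposing frequent signs):** *If $k\ge2$, then with probability $1-o(1)$, Step 3 exposes every pair $(i,b)$ such that $i\in U^{\lambda_0}$ and the $i$-edges of sign $b$ have measure at least $L^2/Q$.*

**Lemma 8 (existence of stable edges of both signs):** *If $f$ is $\epsilon$-far from unate, then there are a set $H$ of $m\ge1$ coordinates and numbers $R_+,R_-\in[1,2n]$ with the following property. Let $a=\epsilon^2/(mL^8)$. For each $i\in H$ and each sign $b$, there is a set of $i$-edges of sign $b$ and measure at least $R_ba$ whose endpoints satisfy, for all $\delta\in\mathcal D$,*
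$$\mathrm{ns}_{\delta,[n]}(x)\le R_b\,\delta\sqrt n\qquad\text{and}\qquad\mathrm{ns}_{\delta/K,A^\delta}(x)\le R_b\,\delta J.$$

We first derive the theorem from these lemmas.

**Proof of Theorem 1:** The algorithm uses $k$ rounds and $Q\cdot L^{O(1)}$ queries. It makes at most $n^3$ probes, so with probability $1-o(1)$ all their estimates are accurate. In that event, every label is the sign of an actual edge, and every exposed pair yields a label.

With a suitable constant, Step 1 passes a unate function, and rejects a function with $I(f)>3\sqrt n$, each with probability $0.99$. Hence unate functions are accepted with probability at least $2/3$. It remains to show that if $f$ is $\epsilon$-far and $I(f)\le3\sqrt n$, then some coordinate gets both labels with probability $1-o(1)$.

Apply Lemma 8 and put $R=\max(R_+,R_-)$. We have $Qma\ge qL^{12}$. Whenever $m\lambda\to\infty$, the pool $U^\lambda$ contains at least $m\lambda/2$ elements of $H$ with probability $1-o(1)$. We need two further observations.

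First, let $\lambda\in\mathcal D$ with $\lambda\geq 1/n$, and fix a sign $b$. Let $p$ be the largest element of $\mathcal D$ not exceeding $\min(1/K,\,1/(64R_b\lambda\sqrt n))$. Then $\lambda p\in\mathcal D$, and Lemma 6 applies with $A=[n]$. So, with probability $1-o(1)$ over the pool, for every $i\in H\cap U^\lambda$, each probe of Step 2(a) with this $p$ exposes $(i,b)$ with probability
$$\Omega\big(a\cdot\min\{1/L,\ 1/(\lambda\sqrt n)\}\big).\tag{3}$$

Second, we need a birthday bound in the spirit of [GGLR98]. Suppose that for each sign $b$ we have a family of $Q$ i.i.d. sharp probes, the two families being identical or independent. Suppose that for each of $N$ coordinates $i$, a probe of the family for $b$ exposes $(i,b)$ with probability at least $\pi_b$. Then some coordinate has both of its pairs exposed, except with probability
$$o(1)+\exp\big(-\Omega(N\min\{1,Q\pi_+\}\min\{1,Q\pi_-\})\big).\tag{4}$$
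Indeed, using only a Poisson number of probes with mean $Q/2$ makes the numbers of exposures of different pairs independent.

*Case 1: $m\le\sqrt n$.* Take the least $\lambda\in\mathcal D$ with $\lambda\ge\min(1,L/m)$. With probability $1-o(1)$ the pool contains some $i\in H$. The probability in (3) is $\Omega(ma/(L\sqrt n))=\omega(1/Q)$, so both pairs of $i$ are exposed.

In the next two cases we use the pool $U^{\lambda_0}$. It contains $N\ge mL/(2\sqrt n)\ge L/2$ elements of $H$, and (3) equals $\Omega(a/L)$.

*Case 2: $m>\sqrt n$ and $k=1$.* Here $q=n^{3/4}$, so
$$N(Qa/L)^2\ge\frac{(Qma)^2}{2Lm\sqrt n}\ge\frac{L^{23}}2,$$
and (4) is $o(1)$.

*Case 3: $m>\sqrt n$, $k\ge2$ and $QRa\ge L^2$.* Let $b$ satisfy $R_b=R$. By Lemma 7, every element of $H\cap U^{\lambda_0}$ gets label $b$. Each probe of the appropriate family in Step 2(a) exposes $(i,-b)$ for one of these elements with probability $\Omega(Na/L)=\Omega(ma/\sqrt n)=\omega(1/Q)$.

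*Case 4: $m>\sqrt n$, $k\ge2$ and $QRa<L^2$.* Take the largest $\lambda\in\mathcal D$ with $\lambda\le1/(64RJ)$. Then
$$m\lambda\ge\frac{m}{128RJ}\ge\frac{Qma}{128L^2J}\ge\frac{L^{10}}{128}.$$
Hence $\lambda\ge1/n$, and the pool contains $N\ge m\lambda/2$ elements of $H$. Since $mJ\le q^2$,
$$m\lambda\cdot Q^2Ra^2\ge\frac{(Qma)^2}{128\,mJ}\ge\frac{L^{24}}{128}.\tag{5}$$
Condition on the pool and on an outcome of Step 2(b) with $U_k^\lambda\subseteq A^\lambda$. Steps 2(a) and 2(c) use fresh coins.

Suppose that at least half of the $N$ elements lie in $U_k^\lambda$. Apply Lemma 6 with $A=A^\lambda$ and $p=1/K$. For each such element $i$, a probe of Step 2(c) exposes $(i,b)$ with probability at least $R_ba/(8K)$. We may therefore use (4) with $\pi_b=R_ba/L^2\le1/Q$, and (5) shows that the failure probability is $o(1)$.

Otherwise, at least $N/4$ of the elements received a common label $b$ in Step 2(b). By (3), a probe of Step 2(a) exposes $(i,-b)$ for one of them with probability
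$$\Omega\big(\min\{m\lambda a/L,\ ma/\sqrt n\}\big).$$
This is $\omega(1/Q)$, because (5) and $QRa<L^2$ give $Qm\lambda a\ge L^{22}/128$. ∎

### 3.1 Cleaning a pool

A fixed pool almost always behaves like a fresh one. The following claim is an instance of Hoeffding's argument for $U$-statistics [Hoe63].

**Claim 5.1:** *Let $U$ be a $\lambda$-random subset of $[n]$, and let $S$ be a $p$-random subset of $U$, where $p\le1/K$. If $\psi:2^{[n]}\to[0,1]$ satisfies $\mathbb E\psi(S)\ge1/2$, then $\mathbb E[\psi(S)\mid U]\ge1/4$ with probability at least $1-n^{-10}$.*

**Proof:** Take independent $\lambda p$-random sets $S_1,\dots,S_K$. Their union has density at most $\lambda$, so adding an independent random set to it yields a $\lambda$-random set $U$. Each pair $(U,S_l)$ is distributed as $(U,S)$, and hence
$$\mathbb E[\psi(S)\mid U]=\mathbb E\Big[\tfrac1K\sum_l\psi(S_l)\,\Big|\,U\Big].$$
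By Jensen's inequality, Hoeffding's exponential-moment bound for the average also holds for its conditional expectation. The failure probability is thus at most $e^{-K/8}$. □

**Proof of Lemma 5:** Define
$$w_i(S)=\mathbb E_x\,c_i(x,S\cup\{i\})^2=\sum_{B:\ B\cap(S\cup\{i\})=\{i\}}\hat f(B)^2,$$
which is non-increasing in $S$. Let $\bar w_i(\delta,A)$ be its mean over a $\delta$-random $S\subseteq A$. Put $A_1=[n]$,
$$A_{j+1}=\{i\in A_j:\ \delta\,\bar w_i(\delta,A_j)\le\lambda/q\ \text{ for all }\delta=\lambda2^{-l},\ 0\le l\le L\},$$
and $A^\lambda=A_k$.

*The set $A^\lambda$ is stable.* Draw $B$ with probability $\hat f(B)^2$, and let $Y_j=\lambda|B\cap A_j|$. Summing the defining inequality over $i\in A_{j+1}$ gives, for each of the $L+1$ values of $\delta$,
$$\mathbb E\big[\delta\,|B\cap A_{j+1}|\,(1-\delta)^{|B\cap A_j|-1}\big]\le n\lambda/q,$$
where sets $B$ disjoint from $A_j$ contribute zero. For any other $B$, one of these values satisfies $\frac12\le\delta\max(1,Y_j)/\lambda\le1$, and for that value $(1-\delta)^{|B\cap A_j|-1}\ge1/e$. Therefore $r_j=Y_{j+1}/\max(1,Y_j)$ has mean $O(Ln\lambda/q)$.

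Let $t=(\sqrt n/q)^{1/k}\le1$. We always have
$$\min(1,Y_k)\le t^{k-1}Y_1+\frac1t\sum_{j<k}r_j.$$
This is clear if some $r_j\ge t$. If $Y_j\le1$ for some $j<k$, then $Y_k\le Y_{j+1}=r_j$. In the remaining case, $Y_{j+1}\le tY_j$ for all $j<k$.

Now $\mathbb EY_1\le3\lambda\sqrt n$, and (1) gives $\sqrt n\,t^{k-1}=n/(qt)=J$. Hence $\mathbb E\min(1,Y_k)=O(L^2\lambda J)$, and the first assertion follows from (2).

*The algorithm stays inside these sets.* Fix $i\in A_j\setminus A_{j+1}$. For some $l\le L$ we have $\bar w_i(\lambda2^{-l},A_j)>2\theta$, where $\theta=2^l/(2q)$. Let $p=2^{-l}/K\in\mathcal D$, and call $S$ *good* if $w_i(S\cap A_j)\ge\theta$.

A $\lambda p$-random set is good with probability at least $1/2$. Indeed, a $\lambda2^{-l}$-random set can be coupled to contain $K$ independent such sets, and it is good only if all of them are. A smaller probability would thus give $\bar w_i\le\theta+2^{-K}<2\theta$.

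By Claim 5.1, for all but an $n^{-10}$ fraction of pools, a $p$-random subset of $U^\lambda$ is good with probability at least $1/4$. Fix such a pool, and assume inductively that $U_j^\lambda\subseteq A_j$. Goodness passes to subsets and does not depend on whether $i\in S$. Consider a probe drawn from $(U^\lambda_j,p)$, and let $Z=|c_i(x,S)|$ if $i\in S$ and $Z=0$ otherwise. If $i\in U_j^\lambda$, then
$$\mathbb EZ^2\ge p\theta/4=1/(8Kq).$$
On the other hand, $Z^2\le4/Q+\sum_\gamma4\gamma^2\mathbf 1[Z\ge\gamma]$, where $\gamma$ ranges over the $O(L)$ values in Step 2(b). So some $\gamma$ satisfies $\gamma^2\Pr[Z\ge\gamma]=\Omega(1/(L^2q))$. The corresponding probes label $i$ except with probability $O(n^{-10})$. A union bound over $i$ and $j$ completes the induction. ∎

### 3.2 Exposing edges

**Claim 6.1:** *Let $\delta\le1/2$, and suppose that both endpoints of an $i$-edge of sign $b$ satisfy $\mathrm{ns}_{\delta,A}\le1/64$. Let $x$ be either endpoint, and let $S$ be a $\delta$-random subset of $A$. Then $b\,c_i(x,S\cup\{i\})\ge7/8$ with probability at least $1/2$.*

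**Proof:** The quantity $1-b\,c_i(x,S\cup\{i\})$ is the sum, over the two endpoints, of the probability that re-randomizing $S\setminus\{i\}$ changes $f$. Its mean is at most $2\cdot\frac{1}{64(1-\delta)}\le\frac1{16}$. Apply Markov's inequality. □

**Proof of Lemma 6:** Write $S'=(S\cap A)\cup\{i\}$, and let $\psi(S)$ be the fraction of endpoints $x$ of $F$ with $b\,c_i(x,S')\ge7/8$. By Claims 6.1 and 5.1, with probability $1-n^{-10}$ over $U$, the mean of $\psi$ over a $p$-random $S\subseteq U$ is at least $1/4$.

A probe drawn from $(W,p)$ may be taken to use the set $S\cap W$. This set contains $i$ with probability $p$, independently of $\psi(S)$. Suppose that it does. The points $x$ with $b\,c_i(x,S')\ge7/8$ form a union of subcubes with free set $S'$, of total measure at least $\phi\,\psi(S)$. On each such subcube, the nonnegative quantity $1-b\,c_i(x,S\cap W)$ has mean at most $1/8$. It is therefore at most $1/4$ on at least half of the subcube. ∎

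**Proof of Lemma 7:** Averaged over the pool, a trial with $p<1/2$ continues to round 2 with probability at most $2p\lambda_0I(f)=O(pL)$. The expected total number of probes is thus $O(QL^2)$, and the limit is exceeded with probability $o(1)$. We now ignore the limit and fix the pool $U$.

Consider an $i$-edge of sign $b$ with $i\in U$. Let $p\le1/2$ be the largest element of $\mathcal D$ for which both endpoints satisfy $\mathrm{ns}_{p,U}\le1/64$. Such an element exists because $\mathrm{ns}_{p,U}\le pn$. Either $p=1/2$, or one endpoint has $\mathrm{ns}_{2p,U}>1/64$. In both cases, there is an endpoint at which a trial with this $p$ continues with probability at least $1/64$. By Claim 6.1, each of its $1/p$ probes then exposes $(i,b)$ with probability at least $p/2$.

Summing over the edges, the success probabilities of all the trials add up to $\Omega(Q\cdot L^2/Q)$. So $(i,b)$ is missed with probability $e^{-\Omega(L^2)}$, and a union bound finishes the proof. ∎

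### 3.3 Existence of stable edges of both signs

**Proof of Lemma 8:** Define
$$\rho(x)=1+\sum_{\delta\in\mathcal D}\left(\frac{\mathrm{ns}_{\delta,[n]}(x)}{\delta\sqrt n}+\frac{\mathrm{ns}_{\delta/K,A^\delta}(x)}{\delta J}\right).$$
By (2) and Lemma 5, $\mathbb E\rho=O(L^3)$. Since $\mathrm{ns}_{\delta,A}\le\delta n$, we also have $1\le\rho\le n$. For an edge $e$, let $\rho(e)$ be the larger of the values at its endpoints. Let $W_i^b=2^{-n}\sum_e1/\rho(e)$, summed over the $i$-edges of sign $b$.

For each $i$, choose a sign $b_i$ minimizing $W_i^b$. Negate variables so that the chosen signs all become $-1$. The resulting function is $\epsilon$-far from monotone. Assign each edge of a chosen sign to its endpoint with larger $\rho$. Theorem 4 and the Cauchy–Schwarz inequality give
$$\Omega(\epsilon^2)\le\big(\mathbb E\sqrt d\big)^2\le\mathbb E[\rho]\cdot\mathbb E[d/\rho]=O(L^3)\sum_i\min_bW_i^b.$$

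For each $(i,b)$, there is a power of two $R_{i,b}\le2n$ such that the edges with $R_{i,b}/2\le\rho(e)<R_{i,b}$ contribute at least $W_i^b/(L+1)$. These edges have measure at least $R_{i,b}W_i^b/(L+1)$.

Some pair $(R_+,R_-)$ is shared by coordinates that carry a $1/(L+1)^2$ fraction of $\sum_i\min_bW_i^b$. Sort these coordinates by $\min_bW_i^b$. Comparison with the harmonic series shows that, for some $m$, each of the top $m$ has $\min_bW_i^b=\Omega(\epsilon^2/(mL^6))$. Let $H$ consist of these $m$ coordinates. The required bounds on the endpoints follow from $\rho\le R_b$. ∎

## 4 Proof of the Lower Bound

In this section, set
$$q=n^{\alpha(2^{k-1})},\qquad Q=\lfloor q/L^8\rfloor,\qquad\delta_1=1/\sqrt n,\qquad\delta_{r+1}=\sqrt{\delta_r/q}.$$
Then $\delta_1\ge\dots\ge\delta_k\ge1/q$, and (1) gives $1/\delta_k=n^2/q^2$.

For $s\in[0,1]$ we define a distribution $\mathcal F_s$ on functions. Each coordinate $i$ independently receives a *type*, which consists of a class and a pair $(p_i,\sigma_i)$.

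- With probability $1/3$ it is *neutral*, and $(p_i,\sigma_i)=(0,0)$.
- For each $r\in[k]$, with probability $1/(3k)$ it is in *class $r$*. Then $p_i=\delta_r$ and $\sigma_i$ is a uniform sign.
- With probability $1/3$ it is *active*, and $p_i=1/n$. Then $\sigma_i=0$ with probability $s$, and otherwise $\sigma_i$ is a uniform sign.

A *term* is a string $T\in\{+1,-1,*\}^n$. We write $x\models T$ if $T_i\in\{*,x_i\}$ for all $i$. The *rate* of $T$ is
$$\Lambda(T)=\prod_i\nu_i(T_i),\qquad\nu_i(*)=1-p_i,\qquad\nu_i(b)=p_i(1+b\sigma_i).$$
Each term has an independent exponential *clock* $\xi_T$ of rate $\Lambda(T)$, which is infinite if the rate is zero. Let $\theta(x)=\min_{x\models T}\xi_T$, and set $f(x)=1$ if and only if $\theta(x)\le1$. Given the types, $\theta(x)$ is exponential with rate
$$\mu(x)=\prod_i(1+p_i\sigma_ix_i).$$
Every function in the support of $\mathcal F_0$ is unate, because its terms of positive rate have $T_i\in\{*,\sigma_i\}$.

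**Lemma 9 (distance from unateness):** *There is an absolute constant $\epsilon_0>0$ such that $f\sim\mathcal F_1$ is $\epsilon_0$-far from unate with probability $1-o(1)$.*

Fix a deterministic $k$-round algorithm with at most $Q$ queries, listed in order of rounds. For the analysis only, the *record* of a query $x$ consists of $\theta(x)$ and the term attaining it. Such a term is called *discovered*. Define
$$P(T,\tau)=\{\text{queries }x:\ x\models T,\ \theta(x)\ge\tau\}.$$
The sets $P_T=P(T,\xi_T)$, for discovered $T$, partition the queries.

A coordinate *splits* a set of queries if it takes both values on the set. The following quantity measures how thoroughly coordinate $i$ has been examined:
$$X(i)=\#\{\text{discovered }T:\ i\text{ splits }P_T\}+\sum_T\Lambda(T)\int_0^\infty\mathbf 1[i\text{ splits }P(T,\tau)]\,d\tau.$$

**Lemma 10 (changing one coordinate):** *Fix the types of all coordinates except $i$. Let $\mathsf P_{p,\sigma}$ be the law of the answers when $(p_i,\sigma_i)=(p,\sigma)$, and let $\bar X$ be the mean of $X(i)$ when $i$ is neutral. Then:*

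1. *$\mathrm{KL}(\mathsf P_{0,0}\,\|\,\mathsf P_{p,\sigma})\le3p\bar X+p^2Q$ for $p\le1/2$ and $\sigma\in\{0,\pm1\}$.*
2. *The statistical distance between $\mathsf P_{1/n,0}$ and $\frac12(\mathsf P_{1/n,1}+\mathsf P_{1/n,-1})$ is $O\big((1+\bar X)Q/n^2\big)$.*

Let $X_r$ be the sum of $X(i)$ over the neutral coordinates, computed for the algorithm stopped after round $r$. Let $G_r$ specify which coordinates lie in classes $1,\dots,r-1$, together with their types. Let $\mathcal I_r$ be the mutual information, given $G_r$, between the vector of types and the list of queries in rounds $1,\dots,r$. Information is measured in nats.

**Lemma 11 (queries made with little information):** *For every $s\in[0,1]$ and $r\le k$, under $\mathcal F_s$,*
$$\mathbb EX_r=O\big(L^5Q\,(1/\delta_r+\mathcal I_r)\big).$$

**Proof of Theorem 2:** We first show by induction that, for every $s$,
$$\mathcal I_r\le1/\delta_r\qquad\text{and}\qquad\mathbb EX_r\le L^6Q/\delta_r.\tag{6}$$
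By Lemma 11, the first inequality implies the second. Also $\mathcal I_1=0$.

Write $h^2(\mathsf P,\mathsf P')=\sum_y\big(\sqrt{\mathsf P(y)}-\sqrt{\mathsf P'(y)}\big)^2$. Recall that $h$ is a metric and that $h^2\le\mathrm{KL}$. Suppose that $z$ takes at most $\kappa$ values, with probabilities $w_z$, and that an observation $\mathbf a$ has conditional laws $\mathsf P_z$ with mixture $\bar{\mathsf P}$. Bounding $\mathrm{KL}$ by the $\chi^2$-divergence gives
$$\mathcal I(z;\mathbf a)\le\frac12\sum_{z,z'}w_zw_{z'}\sum_y\frac{(\mathsf P_z(y)-\mathsf P_{z'}(y))^2}{\bar{\mathsf P}(y)}\le4\kappa\max_{z,z'}h^2(\mathsf P_z,\mathsf P_{z'}).\tag{7}$$
The second step uses $(u-v)^2\le4\max(u,v)(\sqrt u-\sqrt v)^2$ and $w_z\mathsf P_z\le\bar{\mathsf P}$.

Let $r\ge2$. The queries of rounds $1,\dots,r$ are determined by the answers $\mathbf a$ of the first $r-1$ rounds. Given $G_r$, the types $z_i$ are independent, so
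$$\mathcal I_r\le\sum_i\mathcal I(z_i;\mathbf a\mid z_{-i},G_r).$$
A type that is not fixed by $G_r$ takes $O(L)$ values, all with $p_i\le\delta_r$. Apply (7), the triangle inequality through the neutral type, and Lemma 10(1) for the first $r-1$ rounds. Each coordinate is neutral with probability $1/3$, so the values $\bar X$, averaged over $z_{-i}$ and summed over $i$, total $3\,\mathbb EX_{r-1}$. Using $\delta_r^2=\delta_{r-1}/q$, we obtain
$$\mathcal I_r=O(L)\big(\delta_r\,\mathbb EX_{r-1}+n\delta_r^2Q\big)=O(L)\left(\frac1{L^2\delta_r}+\frac{\sqrt n}{L^8}\right)\le\frac1{\delta_r}.$$
This proves (6).

Let $\mathrm{acc}(s)$ be the acceptance probability under $\mathcal F_s$. It is a polynomial in $s$. Its derivative is one third of the sum, over $i$, of the effect of replacing an active type with a uniform sign by an active type with $\sigma_i=0$. By Lemma 10(2) and (6),
$$|\mathrm{acc}'(s)|=O\left(\frac Qn+\frac{Q\,\mathbb EX_k}{n^2}\right)=O\left(\frac Qn+\frac{L^6Q^2}{q^2}\right)=o(1).$$
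Thus $|\mathrm{acc}(0)-\mathrm{acc}(1)|=o(1)$. By averaging, the same holds for randomized algorithms. By Lemma 9, a tester would need a gap of at least $1/3-o(1)$. ∎

### 4.1 Distance from unateness

**Proof of Lemma 9:** With probability $1-o(1)$, there are at least $n/4$ active coordinates and $\sum p_i\ge\sqrt n/(4k)$, where the sum is over the inactive coordinates. Fix such types. For an assignment $u$ to the inactive coordinates, let $f_u$ be the restriction of $f$. Since $s=1$, the rate $\mu$ depends only on $u$.

Since $\sum_ip_i^2\le1$, the variable $\ln\mu(u)$ has mean in $[-1,0]$ and variance at most $2$. Hence $|\ln\mu(u)|\le3$ for at least half of all $u$.

The terms compatible with $u$ have total rate at most $e\mu(u)$. For an active $i$ and a sign $b$, those whose only active entry other than $*$ is $T_i=b$ have total rate $\Omega(\mu(u)/n)$. If one of the latter has clock at most $1$ and no other compatible term does, then $f_u(x)=bx_i$. So the fraction $\phi_{i,b}$ of assignments $u$ with $f_u(x)=bx_i$ has mean at least $c/n$, for an absolute constant $c>0$.

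The restrictions $f_u$ and $f_{u'}$ are independent conditioned on no term compatible with both having clock at most $1$. For independent uniform $u$ and $u'$, the total rate of such terms has mean at most $e\prod(1-p_i/2)$, the product being over the inactive coordinates. Hence $\mathrm{Var}(\phi_{i,b})=e^{-\Omega(\sqrt n/k)}$. By Chebyshev's inequality, with probability $1-o(1)$ all the $\phi_{i,b}$ are at least $c/(2n)$.

For each active $i$, a unate function $g$ has no $i$-edges of some sign $b$. It then disagrees with $f$ on at least half of every subcube on which $f_u(x)=bx_i$. These subcubes are distinct for distinct $i$, so the distance between $f$ and $g$ is at least $c/16$. ∎

### 4.2 Changing one coordinate

For a term $T$, let $e_T$ be the largest value of $\theta(x)$ over the queries $x\models T$ made so far, or $0$ if there are none. Define the *explored mass* $W=\sum_T\Lambda(T)e_T$.

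Given the types and the records so far, the residual times $\xi_T-e_T$ of the undiscovered terms are independent exponentials with their original rates. Consequently, the next query increases $W$ by $\min(\zeta,c)$, where $\zeta$ is a fresh exponential of rate $1$ and $c\in[0,\infty]$ is determined by the past. It discovers a new term exactly when $\zeta<c$. This has two consequences.

- **(A)** The indicator of a new discovery minus the increase in $W$ has conditional mean zero.
- **(B)** The final value of $W$ is dominated by a sum of $Q$ independent exponentials of rate $1$. In particular, $W\le2Q$ except with probability $e^{-\Omega(Q)}$.

**Proof of Lemma 10:** Write each term as $(T,c)$, where $c$ is its $i$-th entry, and write its rate as $\lambda_T\nu_i(c)$. Erase the entry $c$ from all the records. The resulting *reduced record* still determines the answers, so it suffices to compare the laws of reduced records.

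Let $e_T^b$ be the largest value of $\theta(x)$ over the queries that satisfy $T$ and have $x_i=b$, or $0$ if there are none. Let $e_T^*=\max(e_T^+,e_T^-)$. Call each distinct pair $(\tau,T)$ in the reduced record a *hit*. The reduced record states that each clock $(T,c)$ is at least $e_T^c$, and that for each hit one of the permitted clocks equals $\tau$. There are three kinds of hits.

- A *two-sided* hit is shared by queries with both values of $x_i$. It forces $c=*$.
- A *one-sided* hit has $x_i=b$ at all its queries, and $e_T^*=\tau$. It permits $c\in\{*,b\}$.
- A *blocked* hit has $x_i=b$ at all its queries, and $e_T^*>\tau$. It forces $c=b$.

Let $N$ be the number of two-sided hits, and put
$$M=\sum_T\lambda_T\min(e_T^+,e_T^-),\qquad\Delta=\sum_T\lambda_T(e_T^+-e_T^-).$$
We have $\sum_c\nu_i(c)e_T^c=e_T^*+p\min(e_T^+,e_T^-)+p\sigma(e_T^+-e_T^-)$. So the density of the reduced record, with respect to Lebesgue measure on the times of the hits, is
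$$D\cdot(1-p)^Ne^{-pM}e^{-p\sigma\Delta}\prod_{\text{one-sided}}(1+p\sigma b)\prod_{\text{blocked}}p(1+\sigma b).\tag{8}$$
Here $D=\exp(-\sum_T\lambda_Te_T^*)\prod_{\text{hits}}\lambda_T$ does not depend on $(p,\sigma)$. When $i$ is neutral, there are no blocked hits, the density is $D$, and $X(i)=N+M$.

*Item 1.* Let $i$ be neutral. For each query $x$, multiply the quantity in (A) by $x_i$, and let $Z$ be the sum of these products. Then $\mathbb EZ=0$. The variable $Z$ differs from $\sum_{\text{one-sided}}b-\Delta$ only through the two-sided hits and the mass explored from both sides, and so by at most $N+M$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the logarithm of the ratio of (8) to $D$ is at least
$$p\sigma Z-3p(N+M)-p^2Q.$$
Taking expectations proves Item 1.

*Item 2.* We keep the notation $\mathsf P_{p,\sigma}$ for the laws of reduced records. Let $\beta$ be the number of blocked hits. Let $\mathcal E$ be the event $\sum_T\lambda_Te_T^*\le4Q$, which implies $M,|\Delta|\le4Q$. By (B), $\mathsf P_{1/n,0}(\mathcal E)\ge1-e^{-\Omega(Q)}$.

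We compare with the auxiliary value $p=1/Q$. By (8),
$$\mathsf P_{1/Q,0}(\beta\ge1)=1-\mathbb E_{0,0}\big[(1-1/Q)^Ne^{-M/Q}\big]\le\bar X/Q.$$
On $\mathcal E$, the density of $\mathsf P_{1/n,0}$ with respect to $\mathsf P_{1/Q,0}$ is $O((Q/n)^\beta)$. Therefore
$$\mathsf P_{1/n,0}(\mathcal E,\ \beta\ge j)=O\big((Q/n)^j\,\bar X/Q\big)\qquad(j=1,2).\tag{9}$$

Let $R$ be the density of $\frac12(\mathsf P_{1/n,1}+\mathsf P_{1/n,-1})$ with respect to $\mathsf P_{1/n,0}$. If $\beta=0$, then (8) and the AM–GM inequality give $R\ge(1-n^{-2})^{Q/2}\ge1-Q/n^2$. If $\beta=1$, then one of the two signs contributes a factor $2$, so on $\mathcal E$,
$$R\ge(1-1/n)^Qe^{-4Q/n}\ge1-5Q/n.$$
The statistical distance equals $\mathbb E_{1/n,0}\max(0,1-R)$. By (9), it is $O(Q/n^2+\bar XQ/n^2)$. ∎

### 4.3 Queries made with little information

We now prove Lemma 11. Fix $r$, and consider only the queries of the first $r$ rounds.

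Let $P$ be a nonempty set of queries whose earliest member is $x$. Let $v(P)$ be the number of coordinates outside classes $1,\dots,r-1$ that split $P$. For a sign $b$, let $n_b(P)$ be the number of coordinates of class $r$ that split $P$ and satisfy $\sigma_ix_i=b$. All these counts are zero for the empty set. Then
$$X_r\le\sum_{T\text{ discovered}}v(P_T)+\sum_T\Lambda(T)\int_0^\infty v(P(T,\tau))\,d\tau.\tag{10}$$
The first claim says that the algorithm cannot vary many coordinates while avoiding class $r$.

**Claim 11.1:** *There is a random variable $Y\ge0$ with $\mathbb EY\le\mathcal I_r+1$ such that, for every $P$ and both signs $b$,*
$$v(P)\le12k\,\big(n_b(P)+2|P|\ln n+Y\big).$$

**Proof:** Let $Y$ be the least nonnegative number satisfying all these inequalities. Suppose first that, given $G_r$, the types are resampled independently of the query list. Fix $P$ and $b$. Each coordinate counted by $v(P)$ is then counted by $n_b(P)$ independently, with probability at least $1/(6k)$. Hence
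$$\mathbb E\exp\left(\frac{v(P)}{12k}-n_b(P)\right)\le1.$$
Summing over $P$ and $b$ shows that, in this experiment, $\mathbb Ee^Y\le1+2\sum_{j\ge1}Q^jn^{-2j}\le2$. The divergence of the true joint law from the resampled one is $\mathcal I_r$. Now apply the Donsker–Varadhan inequality $\mathbb E_{\mathsf P}Y\le\mathrm{KL}(\mathsf P\|\mathsf P')+\ln\mathbb E_{\mathsf P'}e^Y$. □

In the remaining claims, probabilities are conditional on the types. By a union bound, except with probability $(2/e)^n$,
$$\mu(x)\theta(x)\le n\qquad\text{for all }x\in\{\pm1\}^n.\tag{11}$$

**Claim 11.2:** *Except with probability $n^{-10}$, $\ \sum_{T\text{ discovered}}n_+(P_T)\le4Q\ln n/\delta_r$.*

**Proof:** If $x$ is the earliest member of $P$, then the terms satisfied by all of $P$ have total rate
$$\mu(x)\prod_{i\text{ splits }P}\frac{1-p_i}{1+p_i\sigma_ix_i}\le\mu(x)e^{-\delta_rn_+(P)}.$$
Fix a query list and a partition of it into sets $P_j$ with earliest members $x^j$. The expected number of ways to choose distinct terms $T_j$, with $T_j$ satisfied by all of $P_j$ and $\xi_{T_j}\le n/\mu(x^j)$, is at most $n^Q\exp(-\delta_r\sum_jn_+(P_j))$.

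The algorithm receives only Boolean answers, so it has at most $2^Q$ possible query lists. Each has at most $Q^Q$ partitions. Under (11), the discovered terms form such a choice. So the probability that (11) holds and the claim fails is at most $(2Qn)^Qn^{-4Q}$. □

We next improve (11) at the points actually queried.

**Claim 11.3:** *Let $\ell=\lceil120k(\ln n/\delta_r+Y)\rceil$. Except with probability $n^{-10}$, every query $x$ satisfies $\mu(x)\theta(x)\le20\ell\ln n$.*

**Proof:** For a point $x$ and an integer $d\ge1$, put $\tau_d(x)=20d\ln n/\mu(x)$. Call $(x,d)$ *fresh* at a given moment if
$$\sum_{x\models T}\Lambda(T)\min(\tau_d(x),e_T)\le1.$$
By memorylessness, a fresh pair has $\theta(x)>\tau_d(x)$ with conditional probability at most $e\cdot n^{-20d}$. Take a union bound over $j\le Q$, over $d$, and over the at most $n^{2d}$ points within Hamming distance $d$ of the $j$-th query. Except with probability $n^{-11}$, every such point $x$ for which $(x,d)$ is fresh just before the $j$-th query has $\theta(x)\le\tau_d(x)$. Assume this and (11).

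For queries $x$ and $y$, let $\omega(x,y)=\sum_{i:\,x_i\ne y_i}p_i$. Comparing the factors coordinate by coordinate shows that the terms satisfied by both have total rate at most
$$\sqrt{\mu(x)\mu(y)}\,e^{-\omega(x,y)}.$$
If $\omega(x,y)\le5\ln n$, then $x$ and $y$ differ in at most $5\ln n/\delta_r$ coordinates of classes $1,\dots,r$. By Claim 11.1 with $P=\{x,y\}$, their Hamming distance is then at most $\ell$.

Fix a query $x$. If $20\ell\ln n\ge n$, then (11) suffices. Otherwise, consider the first query within distance $\ell$ of $x$, which may be $x$ itself. Every query $y$ before it has $\omega(x,y)>5\ln n$. So, just before that first query,
$$\sum_{x\models T}\Lambda(T)\min(\tau_\ell(x),e_T)\le\sum_yn^{-5}\sqrt{\mu(x)\tau_\ell(x)\cdot\mu(y)\theta(y)}\le Qn^{-4}.$$
Thus $(x,\ell)$ is fresh at that moment, and $\theta(x)\le\tau_\ell(x)$. □

To control $n_-$, we need a tail bound for the sensitivity of a CNF, in the spirit of [Bop97, PPZ97].

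**Claim 11.4:** *Consider at most $n$ subsets of $[n]$. Let $B$ contain each $i$ independently with probability $\beta_i\le1/2$. Call $i\in B$ critical if it is the only element of $B$ in one of the sets. With probability at most $n^{-4}$, $B$ meets all the sets and has more than $800L^2$ critical elements.*

**Proof:** Let $w=20\ln n$. A set $D$ with $\sum_{i\in D}\beta_i>w$ contains at most one element of $B$ with probability at most $n^{-10}$. We may therefore discard all such sets, at a total cost of $n^{-9}$.

Mark each element of $B$ with probability $\eta=1/(4w)$, and reveal the unmarked elements of $B$. Each remaining coordinate $i$ is then a marked element independently, with probability at most $2\eta\beta_i$.

As long as some set contains no revealed element of $B$, scan its unexamined coordinates until a marked element is found, and stop if none is found. Each scan succeeds with conditional probability at most $2\eta w=1/2$. If $B$ meets all the sets, this process finds every marked critical element. So $B$ meets all the sets and has at least $5L$ marked critical elements with probability at most $2^{-5L}$.

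Finally, if $B$ has more than $800L^2\ge10L/\eta$ critical elements, then at least $5L$ of them are marked with probability at least $1/2$. The total probability is thus at most $2n^{-5}+n^{-9}$. □

**Claim 11.5:** *If (11) holds, then*
$$\sum_T\Lambda(T)\int_0^\infty n_-(P(T,\tau))\,d\tau\le(800L^2W+1)/\delta_r.$$

**Proof:** Fix $\tau$, and let $\mathrm{first}(T)$ be the earliest member of $P(T,\tau)$, when this set is nonempty. Suppose that $i$ is counted by $n_-(P(T,\tau))$, so that $T_i=*$. Obtain $T'$ from $T$ by setting its $i$-th entry to $\sigma_i$. Then $\Lambda(T')\ge\delta_r\Lambda(T)$, the set $P(T',\tau)$ is nonempty, and $\mathrm{first}(T')$ is later than $\mathrm{first}(T)$. The map $(T,i)\mapsto(T',i)$ is injective. Therefore
$$\sum_T\Lambda(T)\,n_-(P(T,\tau))\le\frac1{\delta_r}\sum_{T':\,P(T',\tau)\ne\emptyset}\Lambda(T')\,\mathrm{cr}(T'),$$
where $\mathrm{cr}(T')$ counts the entries whose replacement by $*$ makes $\mathrm{first}(T')$ earlier.

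Fix a query $y$ with $\theta(y)\ge\tau$, and draw a term $T'$ satisfied by $y$ with probability $\Lambda(T')/\mu(y)$. Its support $B=\{i:T'_i\ne*\}$ contains each $i$ independently, with probability at most $2p_i$. We have $\mathrm{first}(T')=y$ exactly when $B$ meets $\{i:x_i\ne y_i\}$ for every earlier query $x$ with $\theta(x)\ge\tau$. In that case, $\mathrm{cr}(T')$ is the number of critical elements.

By Claim 11.4, the terms with $\mathrm{first}(T')=y$ and $\mathrm{cr}(T')>800L^2$ have total rate at most $n^{-4}\mu(y)$. Since $\mathrm{cr}\le n$, summing over $y$ and integrating over $\tau$ gives the bound
$$\frac1{\delta_r}\Big(800L^2W+n^{-3}\sum_y\mu(y)\theta(y)\Big).$$
The claim follows from (11). □

**Proof of Lemma 11:** Except with probability $O(n^{-10})$, we have $W\le2Q$, inequality (11), and the conclusions of Claims 11.2 and 11.3. In (10), apply Claim 11.1 with $b=+1$ to the first sum and with $b=-1$ to the second. Note that
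$$\sum_T\Lambda(T)\int_0^\infty\mathbf 1[P(T,\tau)\ne\emptyset]\,d\tau=W$$
and
$$\sum_T\Lambda(T)\int_0^\infty|P(T,\tau)|\,d\tau=\sum_x\mu(x)\theta(x)\le20Q\ell\ln n,$$
where $x$ ranges over the queries. Together with Claims 11.2 and 11.5, this yields
$$X_r\le12k\left(\frac{4Q\ln n}{\delta_r}+2Q\ln n+QY+\frac{800L^2W+1}{\delta_r}+40Q\ell\ln^2n+WY\right).$$
Since $k\le L$, the right-hand side is $O(L^5Q(1/\delta_r+Y))$.

We always have $X_r\le n(Q+W)$. So, by (B) and the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to $\mathbb EX_r$. The lemma follows from $\mathbb EY\le\mathcal I_r+1$. ∎

## References

[BB16] A. Belovs and E. Blais. A polynomial lower bound for testing monotonicity. *STOC*, 2016.

[BCPRS20] R. Baleshzar, D. Chakrabarty, R. K. S. Pallavoor, S. Raskhodnikova, and C. Seshadhri. Optimal unateness testers for real-valued functions: Adaptivity helps. *Theory of Computing*, 2020.

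[Bop97] R. Boppana. The average sensitivity of bounded-depth circuits. *Information Processing Letters*, 1997.

[Bou02] J. Bourgain. On the distribution of the Fourier spectrum of Boolean functions. *Israel Journal of Mathematics*, 2002.

[CG18] C. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. *Computational Complexity*, 2018.

[CS16] D. Chakrabarty and C. Seshadhri. A $\tilde O(n)$ non-adaptive tester for unateness. Preprint, 2016.

[CW19] X. Chen and E. Waingarten. Testing unateness nearly optimally. *STOC*, 2019.

[CWX17a] X. Chen, E. Waingarten, and J. Xie. Beyond Talagrand functions: New lower bounds for testing monotonicity and unateness. *STOC*, 2017.

[CWX17b] X. Chen, E. Waingarten, and J. Xie. Boolean unateness testing with $\tilde O(n^{3/4})$ adaptive queries. *FOCS*, 2017.

[GGLR98] O. Goldreich, S. Goldwasser, E. Lehman, and D. Ron. Testing monotonicity. *FOCS*, 1998.

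[GGLRS00] O. Goldreich, S. Goldwasser, E. Lehman, D. Ron, and A. Samorodnitsky. Testing monotonicity. *Combinatorica*, 2000.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[KMS18] S. Khot, D. Minzer, and M. Safra. On monotonicity testing and Boolean isoperimetric-type theorems. *SIAM Journal on Computing*, 2018.

[KS16] S. Khot and I. Shinkar. An $\tilde O(n)$ queries adaptive tester for unateness. *RANDOM*, 2016.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[PPZ97] R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. *FOCS*, 1997.

[PRW22] R. K. S. Pallavoor, S. Raskhodnikova, and E. Waingarten. Approximating the distance to monotonicity of Boolean functions. *Random Structures & Algorithms*, 2022. Numbering as in arXiv:1911.06924.

[Tal96] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.
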